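# A short convergence proof for the adaptive sampling-based approximation of the sign of a continuous function

Claude

*Autonomous unpublished manuscript*

**Abstract—** Perrin, Stasse, Lamiraux and Yoshida gave an adaptive sampling algorithm that learns the sign of a continuous function on a box. They showed that, with probability 1, its default version is eventually correct on every compact set containing no zero of the function. We give a shorter, self-contained proof: the algorithm has bounded confidence in the boxes where it errs on such a set, whereas its confidence in the boxes it picks tends to infinity. A separate appendix shows that their statement for individual executions needs a convention on how the coin flips are read.

**Index Terms—** adaptive sampling, almost sure convergence, best-first search.

## I. INTRODUCING THE PROOF

Let $C$ be a continuous real function on a bounded hyper-rectangle (a "box") $B_0\subset\mathbb R^m$, and let $Z$ be its zero set. The algorithm of Perrin, Stasse, Lamiraux and Yoshida [4] builds functions $f_1,f_2,\dots$ meant to have the sign of $C$. It maintains a partition of $B_0$ into "leaves", sorted into three classes. At each iteration, coin flips designate a class, and $C$ is sampled in a leaf of lowest "confidence" in that class. Theorem VI.1 of [4] states that $f_n$ eventually has the correct sign on the whole of any compact set $X\subset B_0\setminus Z$. Like the proof in [4], ours concerns the default version, in which samples are drawn uniformly in the chosen leaf.

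The proof in [4] is the only one we know. Later analyses of level set approximation, such as [1] and [2], treat other algorithms under Hölder or Lipschitz assumptions. The argument of [4] first shows that every leaf is picked again. It then enlarges $X$ to an open set, shows that the partition stabilizes on that set, and examines the final leaves, each of which receives infinitely many samples.

These stages can be omitted. The theorem follows directly from two facts:

1) Only finitely many picks are made below any given level of confidence.
2) The leaves carrying an error on $X$ all stay below one level of confidence.

After the last pick below that level, no error can remain on $X$, since it would force another such pick.

This is the pattern of the termination proof for the search algorithm A\* [3]. The elementary ingredients come from [4]: the count behind the first fact condenses arguments from its Lemmas VI.1 and VI.2, and the second fact uses its observations that split boxes meet $Z$ and that dense samples reveal every sign. Everything needed is proved here.

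Sections II and III describe the algorithm and its randomness. Section IV contains the proof.

## II. HOW TO RUN THE ALGORITHM

Boxes are split in half, along the $m$ coordinates in cyclic order, and the common face is assigned to one of the two children. From now on, a box is a node of the resulting infinite binary tree. A box $B$ of depth $h$ has volume $|B|=2^{-h}|B_0|$, and for each $d>0$ only finitely many boxes have diameter at least $d$.

A sample $s$ is *positive* if $C(s)>0$, and *negative* otherwise. A box holding samples of both kinds is *mixed*. There are three classes of leaves:

- the *positive* leaves, which hold samples, all positive;
- the *negative* leaves, which hold samples, all negative;
- the *frontier* leaves, which are mixed or *empty* (without samples).

The confidence of a box holding $k\ge1$ samples $s_1,\dots,s_k$ is

$$co(B)=\frac1{|B|}\Big(k+\sum_{i=1}^k\frac{|C(s_i)|}{v}\Big),$$

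where $v$ is the largest value of $|C|$ observed so far, and $0/0=0$. We only use the bounds

$$\frac{k}{|B|}\le co(B)\le\frac{2k}{|B|}.\tag{1}$$

An empty leaf has a fixed confidence. It is $1/|B_0|$ for the root, and otherwise half the confidence that its parent had when it was split.

The user chooses integers $N_{max}>N\ge1$, and a finite-dimensional space of functions that contains the constants. Initially $f=0$ and the only leaf is $B_0$. We write $f_n$ for $f$ after $n$ iterations.

**Algorithm 1** One iteration.

1. Flip a coin. If it shows heads and the frontier class is non-empty, *call* that class. Otherwise flip again: call the positive class if this flip shows heads and that class is non-empty, and call the negative class if not.
2. *Pick* a leaf of lowest confidence in the called class, and draw $N$ independent uniform samples in it.
3. Process this leaf as follows.
   - If it is empty, keep $f$ as it is.
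   - If it is positive or negative, make $f$ a non-zero constant of that sign on it.
   - If it is mixed and holds at most $N_{max}$ samples, try to fit $f$ on it, within the chosen space, with the correct sign at each sample.
   - If it is mixed, and it holds more than $N_{max}$ samples or the fit fails, split it and process both children in the same way.

Step 3 terminates, because a mixed box contains two distinct points of a finite set and so cannot be arbitrarily small. The case where the negative class is called while it has no leaf is left unspecified in [4]. We allow any leaf, or none, to be picked then.

Three rules can be read off the algorithm:

- **(R1)** Only mixed boxes are split.
- **(R2)** After each iteration, a leaf with more than $N_{max}$ samples is positive or negative, and $f$ has that sign throughout it.
- **(R3)** Until a leaf is picked, it remains a leaf, with the same samples and the same values of $f$.

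## III. HOW TO READ THE RANDOM CHOICES

As in [4], we draw in advance a sequence of coin flips, written H and T, and for each box $B$ a sequence $\mathcal R_B$ of uniform points of $B$. The successive picks of $B$ take their samples from $\mathcal R_B$, in order. The proof needs two properties:

- **(P1)** A class that is non-empty from some iteration on is called infinitely often.
- **(P2)** Each sequence $\mathcal R_B$ is dense in $B$.

The hypotheses of [4] amount to (P2) together with

- **(W)** Every finite word in H and T occurs infinitely often among the flips.

Both (P2) and (W) hold with probability 1 by the second Borel–Cantelli lemma, since there are only countably many boxes, rational balls and words to consider.

The flips may be read *in pairs*: iteration $n$ receives flips $2n-1$ and $2n$, and discards the second if it is not needed. Then (W) implies (P1). Indeed, let $u$ be a two-letter word. In each occurrence of $u\mathrm Hu$, one copy of $u$ starts at an odd position, so infinitely many iterations receive $u$. The pairs HH, TH and TT call the frontier, positive and negative class respectively, whenever that class is non-empty.

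The flips may also be read *on demand*, with none discarded. The execution then has the same law, since either way each flip consulted is a fresh fair coin. Hence **(P1) and (P2) hold with probability 1 under both readings.**

In [4], (W) serves only to assert (P1). With flips read on demand, this implication can fail on a null set of executions, and so can convergence itself (see the Appendix). This is why we state the theorem with (P1).

## IV. CONVERGENCE RESULT

**Theorem IV.1.** *Let $C$ be continuous, and consider an execution of the algorithm satisfying (P1) and (P2). For every compact set $X\subset B_0\setminus Z$, there is an integer $n_0$ such that*

$$f_n(\mathbf x)\,C(\mathbf x)>0\qquad\text{for all } n>n_0\text{ and all }\mathbf x\in X.$$

*In particular, this holds with probability 1 for all such $X$ at once. It also holds for every execution satisfying (W) and (P2) whose flips are read in pairs.*

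**Corollary IV.1.** *If moreover $Z$ has Lebesgue measure zero, then the (outer) measure of the set where $f_n$ and $C$ differ in sign tends to zero.*

The corollary follows by choosing $X$ so that $B_0\setminus X$ has arbitrarily small measure.

Fix the execution and the set $X$. Between two iterations, call a leaf *faulty* if it contains a point $\mathbf x\in X$ with $f(\mathbf x)C(\mathbf x)\le0$. The *confidence of a pick* is that of the picked leaf before it receives its new samples. The two facts announced in Section I are the following lemmas.

**Lemma IV.1.** *For every $M$, only finitely many picks have confidence at most $M$.*

*Proof:* At its $j$-th pick, a box $B$ holds $k\ge j-1$ samples, and

$$co(B)\ge\frac{j}{4|B|}.$$

For $k\ge1$ this follows from (1). For $k=0$ we have $j=1$, and either $B$ is the root, or its parent held a sample by (R1) and so had confidence at least $1/(2|B|)$.

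Thus a pick of confidence at most $M$ satisfies $j\,2^h\le4M|B_0|$, where $h$ is the depth of $B$. Only finitely many pairs $(B,j)$ do so. ■

**Lemma IV.2.** *There is an $M$ such that every leaf has confidence at most $M$ whenever it is faulty.*

*Proof:* Let $d\in(0,\infty]$ be the distance from $X$ to $Z$. A box that is split meets $Z$, by (R1) and the intermediate value theorem. So a faulty leaf is the root or has a parent of diameter at least $d$. This leaves finitely many boxes.

Let $B$ be one of them. By (P2) and continuity, there is $w>N_{max}$ such that every non-zero sign taken by $C$ on $B$ is taken at one of the first $w$ points of $\mathcal R_B$. If $B$ is still a leaf after $w$ picks, it holds all these points, so by (R2) it is not faulty.

By (R3), faulty leaves therefore occur with only finitely many combinations of a box and its samples. For each combination the confidence is bounded: by (1) if there are samples, and because it is fixed if there are none. ■

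*Proof of Theorem IV.1:* Take $M$ from Lemma IV.2. By Lemma IV.1, there is $n_0$ such that every pick after iteration $n_0$ has confidence greater than $M$. In particular, no faulty leaf is picked after iteration $n_0$.

Suppose that a leaf $B$ is faulty after some iteration $n>n_0$. By (R3), it remains a faulty leaf of the same class forever. By (P1), this class is called again, and the resulting pick has confidence at most $co(B)\le M$. This contradicts the choice of $n_0$.

The last two assertions of the theorem follow from Section III. ■

## APPENDIX: HOW THE COINS CAN MISS A CLASS

This appendix is not used in the proof. It shows that (P1) cannot be replaced by (W) when the flips are read on demand.

**Proposition A.1.** *Let $N=1$ and $N_{max}=2$, let the fitting space consist of the constants, and let the flips be read on demand. There are a continuous $C$ with countably many zeros, an execution satisfying (W) and (P2), and a point $x$ such that $f_n(x)C(x)<0$ for all large $n$.*

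*Proof:* With these parameters every mixed box is split, so the frontier leaves are the empty ones. Take $B_0=[0,1)$ and $C(x)=x\sin(2\pi\log_2x)$, with $C(0)=0$. The box $S_h=[0,2^{-h})$ has children $S_{h+1}$ and $I_h=[2^{-h-1},2^{-h})$. The points $p_h=\frac58 2^{-h}$ and $q_h=\frac78 2^{-h}$ lie in the left and right halves of $I_h$ respectively, and $C(p_h)>0>C(q_h)$.

For the boxes other than the $S_h$, fix dense sequences, with $\mathcal R_{I_h}$ starting with $p_h$. We choose the flips, and finitely many terms of each $\mathcal R_{S_h}$, as the execution reads them. Completing each $\mathcal R_{S_h}$ to a dense sequence gives (P2).

Say that the execution is *ready at $h$* if $S_h$ is a negative leaf whose samples all equal $q_h$. The first flip H and the first sample $q_0$ make it ready at $0$. We now show how to pass from one ready state to another while reading any given word $u$.

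Cut the word $\mathrm{TTH}u$ into blocks H, HT and TT. This is possible because each maximal factor $\mathrm{HT}^r$ is H or HT followed by copies of TT. Let $L$ be the number of blocks. Suppose that the execution is ready at $h$, and put $g=h+1+L$.

*Step 1: raising the confidences.* Supply H when there is an empty leaf, and TT otherwise. Give $S_h$ the sample $q_h$ whenever it is picked, until it is picked with confidence greater than $2^{g+2}$.

This must happen. Otherwise, since each H fills an empty leaf and creates none, the negative class is called infinitely often. By Lemma IV.1, whose proof uses neither (P1) nor (P2), the confidences of these picks tend to infinity. They are at most $co(S_h)$, so by (1) the leaf $S_h$ is picked infinitely often. Its own picks then exceed the threshold, a contradiction.

At that pick no leaf is empty, and by (1) every negative leaf has sample density $k/|B|>2^{g+1}$. Give $S_h$ the sample $p_h$. It is cut into the empty leaf $S_{h+1}$, the positive left half of $I_h$, and the negative right half of $I_h$, whose density also exceeds $2^{g+1}$. Now supply H, and give $S_{h+1}$ the sample $q_g$.

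*Step 2: reading the word.* Supply the $L$ blocks in order. We maintain the following conditions before each two-letter block, where $i$ is $h+1$ plus the number of blocks already read:

- no leaf is empty;
- $S_i$ is a leaf whose only sample is $q_g$;
- every other negative leaf has density greater than $2^{g+1}$.

The block, HT or TT, then calls the negative class. It picks $S_i$, because $co(S_i)\le2^{i+1}\le2^{g+1}$. Let $e\ge0$ be the number of consecutive one-letter blocks that come next, and give $S_i$ the sample $p_{i+e}$. Since $i+e+1\le g$, this cuts $S_i$ into the $e$ empty leaves $I_i,\dots,I_{i+e-1}$, the positive leaf $I_{i+e}$, and the negative leaf $S_{i+e+1}$. The next $e$ blocks H make the empty leaves positive, which restores the conditions. After the last block, the execution is ready at $g$.

Repeat both steps along a list in which every word appears infinitely often. Then (W) holds, but the positive class is never called. The positive leaf $[\frac12,\frac34)$, created in the first round, is therefore never picked. So $f_n(0.72)>0$ for all large $n$, whereas $C(0.72)<0$ because $2^{-1/2}<0.72<1$. ■
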